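# One Window Makes Reachability and Coverage for Connected Agents PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning for agents that must stay connected to a base is tractable on sight-moveable graphs, where no signal crosses an obstacle. We show that this tractability does not survive a single exception. After adding one communication edge, called a *window*, reachability and coverage are both PSPACE-complete, even at bounded bandwidth, and shortest plans on $N$ nodes can have length $2^{\Omega(N)}$.

We then measure the help given by spare agents. With one window, a feasible reachability task for $n$ agents can be completed in $\mathrm{poly}(N,n)\,N^{O(n/s)}$ steps using $s\le n$ spare agents. This exponent is optimal up to a constant factor when $n/s$ exceeds a constant and $N$ exceeds a fixed power of $n$. For coverage, the minimum fleet size can be approximated within two agents in polynomial time with one window. With two windows, an additive error of $n^{1-\delta}$ is PSPACE-hard to achieve for every fixed $\delta\in(0,1)$.

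## 1 Introduction

Drones that inspect a building or search a disaster area often stream their observations to an operator. Those beyond the operator's range depend on others to relay their data, so the fleet must remain connected throughout the mission.

Charrier, Queffelec, Sankur and Schwarzentruber [2019] study two tasks for such a fleet: reaching a given configuration, and visiting every location. Both are PSPACE-complete in general. Their main result is that both become tractable on *sight-moveable* graphs, where an agent can travel to any location it communicates with while staying in range of its starting point.

A real site may violate this condition in a few places. A glass pane or a locked door can pass a signal and stop a drone. We call such a communication edge a *window*. One might hope for efficient algorithms when the number of windows is bounded.

Our main result rules this out unless P = PSPACE. **With one window, both problems are PSPACE-complete** (Theorem 25). This holds at bounded bandwidth, hence at bounded treewidth. With one window, both problems are also W[1]-hard in the number of agents. Treewidth and the number of agents are the two parameters that Charrier et al. propose for further study.

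The source of the hardness is simple. An agent left behind a window pins one end of a chain of relays, and the base pins the other. The chain must then be deformed without breaking, and its deformations can simulate a computation. The reductions must cope with agents that all start at the base, move simultaneously, and may form detours. For coverage, there is also no target configuration with which to force the chain into place.

We further determine what a larger fleet can achieve.

- For reachability with one window, we give upper and lower bounds on plan length whose exponents are both of order $n/s$ (Proposition 19 and Theorem 26). The lower bound assumes that $n/s$ exceeds a constant and $N$ exceeds a fixed power of $n$.
- For coverage with one window, two spare agents allow planning in polynomial time (Proposition 18).
- For coverage with two windows, the problem stays PSPACE-hard with $n^{1-\delta}$ spare agents (Theorem 15).

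Section 2 gives the model, and Section 3 builds the graph shared by our reductions. Sections 4 and 5 treat two windows and one window. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

We use the model of Charrier et al. [2019]. Agents are anonymous, and several may share a node.

### 2.1 Topological graph

**Definition 1 (Topological graph).** A topological graph consists of a set $V$ of $N$ nodes, a base $B\in V$, a movement relation $\to$, and a symmetric communication relation.

**Definition 2 (Sight-moveable graph).** A topological graph is sight-moveable if:

- $\to$ is reflexive and symmetric;
- every movement edge is a communication edge;
- whenever $x$ communicates with $y$, some movement path from $x$ to $y$ uses only nodes that communicate with $x$.

**Definition 3 ($k$-window graph).** A $k$-window graph is a sight-moveable graph $G_0$ together with $k$ additional communication edges, called windows.

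Unless stated otherwise, *adjacent*, *path*, *walk*, *connected* and the distance $d$ refer to the communication edges of $G_0$, **without the windows**. Bandwidth refers to all edges, windows included. We write $|P|$ for the number of edges of a walk $P$, and $\|Z\|=|Z\setminus\{B\}|$ for a node set $Z$. In our constructions every node has a loop, and every movement edge is undirected and is also a communication edge.

### 2.2 Execution

A *configuration* places the agents so that the occupied nodes and $B$ are connected when windows are allowed. In a *step* $c\to c'$ between configurations, all agents simultaneously follow movement edges. An *execution* is a sequence of consecutive steps, and its length is their number. Executions can be reversed.

A group of agents *holds* a set $Z$ if all its agents are in $Z$ and they occupy every node of $Z\setminus\{B\}$. The next lemma is a local form of the argument of Charrier et al.

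**Lemma 4.** *Let $K,Z,Z'$ be nonempty connected sets with $K\subseteq Z\cap Z'$, such that $B\in K$ or $B\notin Z\cup Z'$. A group can pass from any placement holding $Z$ to any placement holding $Z'$ so that, throughout, it occupies $K\setminus\{B\}$ and its positions together with $K$ are connected. The steps are computable in polynomial time.*

*Proof.* For a connected set $S$, Definition 2 implies that the nodes in or adjacent to $S$ are connected by movement edges. So while $S$ is held by stationary agents, another agent can travel between any two such nodes without losing contact with $S$.

Order $Z\setminus K$ so that each node is adjacent to $K$ or to an earlier node. Empty these nodes into $K$ in reverse order, one agent at a time. Redistribute within $K$ the agents not needed to hold it. Then run the same procedure for $Z'$ backwards. ∎

In particular, a configuration that is connected without windows can be reached from the base. Also, $n$ agents can visit any node within distance $n$ of $B$ and return.

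### 2.3 Decision problems

**Definition 5 (Reachability).** The input is a topological graph and a configuration $c$. A solution is an execution that starts with all agents at $B$ and ends in $c$.

**Definition 6 (Coverage).** The input is a topological graph and a number $n$ in unary. A solution is an execution with $n$ agents that starts and ends with all of them at $B$ and visits every node.

An instance is *positive* if it has a solution. A subscript $k$ restricts a problem to $k$-window graphs. We write $I+s$ for the instance $I$ with $s$ additional, *spare*, agents. In Reachability their target is $B$. Adding spare agents preserves positivity, since they can wait at the base.

**Definition 7.** A problem *resists spare agents* if both of the following hold.

(a) For every fixed $\delta\in(0,1)$, it is PSPACE-hard to distinguish, for an instance $I$ with $n$ agents, whether $I$ is positive or $I+\lfloor n^{1-\delta}\rfloor$ is negative.

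(b) There is a constant $C$ such that, for all $s\ge1$, $n\ge Cs$ and $N\ge n^C$, some positive instance $I$ has at most $N$ nodes and at most $n$ agents, and every solution of $I+s$ has length at least $N^{n/(Cs)}$.

### 2.4 Known results

**Theorem 8** [Tateo et al., 2018; Charrier et al., 2019]. *Reachability and Coverage are PSPACE-complete. On sight-moveable graphs they are solvable in polynomial time.*

For sight-moveable graphs, Charrier et al. state logarithmic-space bounds (nondeterministic in the 2020 journal version). Lemma 4 gives solutions of polynomial length on these graphs.

We also use that $k$-Clique is W[1]-hard and, under the Exponential Time Hypothesis (ETH), has no $f(k)N^{o(k)}$-time algorithm for any computable $f$ [Chen et al., 2006].

## 3 Layered Topological Graphs

We encode a computation as a sequence of words, and a word as a chain of agents.

### 3.1 Words

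A *machine* $M$ is a deterministic one-tape Turing machine confined to $\kappa\ge2$ cells, with a given initial configuration. Its head moves at every transition. Configurations are words over the set $\Gamma$ of tape symbols and state–symbol pairs. Put $\mu=|\Gamma|$, and let $w^0$ be the initial word. The machine accepts by producing a designated halting pair $\tau$ in its last cell.

A *word system* consists of graphs $A_1,\dots,A_\kappa$, whose vertices are *letters*, and relations $E_i\subseteq A_i\times A_{i+1}$. A word $w\in\prod_i A_i$ is *valid* if $(w_i,w_{i+1})\in E_i$ for all $i$. A *move* passes from one valid word to another by replacing one letter with a neighbor in its graph.

The following is a quantitative variant of an encoding of Wrochna [2018].

**Lemma 9.** *From $M$ one can construct in polynomial time a word system in which each $A_i$ has $O(\mu^2)$ vertices and edges, including letters $\sigma$ and $\tau$, such that:*

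1. *$\sigma^\kappa$ is the only valid word ending in $\sigma$, and some valid word ends in $\tau$;*
2. *if $M$ accepts, a word ending in $\tau$ is reachable from $\sigma^\kappa$;*
3. *if such a word is reachable in $h$ moves, then $M$ accepts within $h$ steps.*

*Proof.* The transitions give at most $\mu^2$ rules $\pi:ab\mapsto a'b'$ on neighboring cells. Each $A_i$ contains $\Gamma$ and, for each rule, letters $\pi^0,\pi^1,\pi^*$ forming the paths
$$a-\pi^0-\pi^1-a'\qquad\text{and}\qquad b-\pi^*-b'.$$
Omit $\pi^*$ from $A_1$, and omit $\pi^0,\pi^1$ from $A_\kappa$. The relations impose only these conditions:

- $\pi^0$ is followed by $b$ or $\pi^*$;
- $\pi^1$ is followed by $\pi^*$ or $b'$;
- $\pi^*$ is preceded by $\pi^0$ or $\pi^1$.

A rule is performed by the moves $ab,\ \pi^0b,\ \pi^0\pi^*,\ \pi^1\pi^*,\ \pi^1b',\ a'b'$.

Conversely, decode a valid word by replacing each $\pi^0$ and its successor with $ab$, and each $\pi^1$ and its successor with $a'b'$. These pairs are disjoint and contain all letters outside $\Gamma$. A move between $\pi^0$ and $\pi^1$ applies a rule or its inverse to the decoded word. Every other move leaves the decoded word unchanged.

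Since $M$ is deterministic, applying a rule or its inverse changes the remaining time to acceptance by one, or keeps it infinite. So if $h$ moves lead from $w^0$ to a word ending in $\tau$, then $M$ accepts within $h$ steps.

Finally, add to each $A_i$ a letter $\sigma$ adjacent only to $w_i^0$. Add to $E_i$ only the pairs $(\sigma,\sigma)$ and $(\sigma,w^0_{i+1})$. Item 1 follows, as all words over $\Gamma$ are valid. Changing letters from right to left leads from $\sigma^\kappa$ to $w^0$, which gives item 2. Replacing each $\sigma$ at position $i$ with $w_i^0$ preserves validity and turns a move into at most one move. This gives item 3. ∎

### 3.2 Chains

Fix a word system and an integer $D\ge1$. Add a position $0$ with one letter, compatible with every letter of $A_1$.

Let $T_i$ be $A_i$ with each edge subdivided into $2D+3$ edges. For $x\in T_i$, let $\rho(x)$ be the nearest letter, which is within distance $D+1$. Let $\operatorname{supp}(x)$ be $\{x\}$ if $x$ is a letter, and the two ends of its subdivided edge otherwise. These are exactly the letters within distance $2D+2$ of $x$, so
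$$\operatorname{dist}_{T_i}(x,y)\le D+1\quad\Longrightarrow\quad\rho(y)\in\operatorname{supp}(x).\tag{1}$$
Put $\Lambda=3D+4$, $H=\kappa\Lambda$ and
$$R_i=\{(x,y)\in T_i\times T_{i+1}:\operatorname{supp}(x)\times\operatorname{supp}(y)\subseteq E_i\}.$$

**Definition 10 (Layered graph).** The graph $L$ has layers $0,\dots,H$. Layer $i\Lambda$ is a copy of $T_i$, and each layer strictly between $i\Lambda$ and $(i+1)\Lambda$ is a copy of $R_i$. Thus a node $z$ in layer $j$ has a coordinate $x_i(z)\in T_i$ exactly when $|j-i\Lambda|<\Lambda$.

- Nodes of the same layer are joined if all corresponding coordinates are equal or adjacent.
- Nodes of consecutive layers are joined if they agree on the coordinates they both have.

The base is the node of layer $0$. Finally, delete all nodes at distance greater than $H$ from it.

Every edge permits movement and communication, so $L$ is sight-moveable. Each layer has $O(\mu^4D^2)$ nodes, and $L$ has $O(\kappa\mu^4D^3)$ nodes. We write $z_\sigma$ and $z_\tau$ for the nodes $\sigma$ and $\tau$ of layer $\kappa\Lambda$.

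A *chain* is a simple path in $L$ from $B$ to a node of the top layer. A configuration *occupies* it if all its nodes other than $B$ are occupied. A chain *spells* $w$ if, for every $i$, it has a node $z$ in layer $i\Lambda$ with $\rho(x_i(z))=w_i$. Every chain spells at least one word.

A valid word $w$ defines a chain $P(w)$ with one node per layer, whose coordinates are the letters of $w$. Chains with one node per layer survive the deletion. In particular, so do $z_\sigma$ and $z_\tau$.

**Lemma 11.** *If $w'$ is obtained from $w$ by a move, then $H$ agents can slide from $P(w)$ to $P(w')$ while always occupying a chain.*

*Proof.* Suppose position $i$ changes. All agents with an $i$-th coordinate advance it simultaneously along the subdivided edge from $w_i$ to $w'_i$. Since both words are valid, the coordinate pairs stay in the relations $R_j$. ∎

The converse allows arbitrary simultaneous movement and $D$ extra agents. An *extension* of $L$ adds new nodes, and edges that each have a new endpoint.

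**Lemma 12.** *Let $c\to c'$ be a step with at most $H+D$ agents in an extension of $L$, possibly with $c=c'$. Suppose $c$ occupies a chain $P$ spelling $w$, and $c'$ occupies a chain $P'$ spelling $w'$. Then both words are valid, and $w'$ is reachable from $w$ with at most one move per position.*

*Proof.* Each chain has at most $H+D$ edges, of which at least $H$ go up. Hence at most $D$ go down or stay within a layer. It follows that a subpath with ends in layers $j_1\le j_2$ stays within layers $j_1-D,\dots,j_2+D$.

Assign an agent to each non-base node of $P$ in $c$, and likewise for $P'$ in $c'$. At most $D$ agents are not assigned to $P'$.

Fix $0\le i<\kappa$. The chain $P$ meets each of the $D+1$ layers $i\Lambda+D+2,\dots,i\Lambda+2D+2$. So some agent moves from a node $z\in P$ in these layers to a node $z'\in P'$. Both nodes lie in layers $i\Lambda+D+1,\dots,i\Lambda+2D+3$, and their corresponding coordinates are equal or adjacent.

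The subpath of $P'$ between $z'$ and the node that spells $w'_i$ stays in layers $i\Lambda-D,\dots,i\Lambda+3D+3$. Coordinate $i$ exists on all these layers, and it changes only on edges within a layer. The $i$-th coordinate of that node is therefore within $D$ of $x_i(z')$, and within $D+1$ of $x_i(z)$. By (1), $w'_i\in\operatorname{supp}(x_i(z))$.

The subpath between $z'$ and the node that spells $w'_{i+1}$ stays in layers $i\Lambda+1,\dots,(i+1)\Lambda+D$. In the same way, $w'_{i+1}\in\operatorname{supp}(x_{i+1}(z))$. Both arguments also apply to $P$ and $w$.

Thus corresponding letters of $w$ and $w'$ are equal or adjacent, and the definition of $R_i$ gives
$$\{w_i,w'_i\}\times\{w_{i+1},w'_{i+1}\}\subseteq E_i.$$
The differing letters can now be changed in any order. ∎

### 3.3 Simulation

**Definition 13.** An instance $I$ *simulates $M$ with slack $s$* if:

(⇒) when $M$ accepts, $I$ is positive;

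(⇐) when $I+s$ has a solution of length $\ell$, $M$ accepts within $\kappa\ell$ steps.

**Lemma 14.** *Suppose that, for every $M$ and $s\ge1$, one can construct in time polynomial in $\kappa,\mu,s$ an instance of a problem that simulates $M$ with slack $s$, with at most $60\kappa s$ agents and $O(\kappa\mu^4s^3)$ nodes. Then the problem resists spare agents.*

*Proof.* For (a), use a polynomial-space machine for a PSPACE-complete language, and take $s=(60\kappa)^{\lceil1/\delta\rceil}$. Then $n^{1-\delta}\le60\kappa s^{1-\delta}\le s$.

For (b), take $\kappa=\lfloor n/(60s)\rfloor$ and $\beta=\lfloor N^{1/8}\rfloor$. Let $M$ count through all numbers with $\kappa-2$ digits in base $\beta$, between two end markers, and then accept. Here $\mu=O(\beta)$. For large enough $C$, the instance has $O(n^3\sqrt N)\le N$ nodes, and $6\le\kappa\le\beta$. Every solution of $I+s$ has length at least $\beta^{\kappa-2}/\kappa\ge\beta^{\kappa/2}\ge N^{n/(Cs)}$. ∎

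## 4 Two-Window Topological Graphs

With two windows, we can force the fleet to deliver agents at both $z_\sigma$ and $z_\tau$ while keeping a chain in between.

**Theorem 15.** *Coverage$_2$ resists spare agents.*

*Proof.* Given $M$ and $s\ge1$, build $L$ from Lemma 9 with $D=4s+10$. Put $g=s+3$, $e=2s+7$ and $n=H+g+e$, so that $n+s=H+D$. Add nodes $u,v,v',t$ and the following movement paths, with fresh inner nodes:

- a *leg* of length $g$ from every top node to $u$;
- a *tail* of length $e$ from $z_\sigma$ to $v$;
- a *tail* of length $e-1$ from $z_\tau$ to $v'$;
- a *final path* of length $e-2$ from $v'$ to $t$.

Movement and communication coincide so far, so the graph is sight-moveable. Add the windows $\{u,v\}$ and $\{v,v'\}$. The size bounds of Lemma 14 hold, and it remains to verify the simulation.

(⇒) Every node outside the final path is within distance $n$ of $B$. It therefore suffices to occupy the final path once.

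By Lemma 4, occupy $P(\sigma^\kappa)$, its leg, and the tail to $v$. This takes $n$ agents. Leave one agent on $v$, and withdraw the other $e-1$ tail agents to $u$.

Slide the chain to a word ending in $\tau$, using Lemmas 9 and 11. Before a step that changes its top node from $z$ to $z'$, use $g\le e-1$ free agents to occupy $z'$ and its leg. Then withdraw the agents of the old leg. Lemma 4 keeps $u$ connected to $B$ throughout.

Finally, the $e-1$ free agents fill the tail to $v'$. By Lemma 4 with $K=\{v'\}$, they pass to the $e-1$ nodes of the final path, staying in contact through the two windows.

(⇐) Consider a solution with $n+s$ agents and a time when $t$ is occupied. Then $v'$ is occupied, since it separates $t$ from $B$. Also $d(B,t)=H+2e-3>n+s$, so a window is in use and $v$ is occupied. Let $j$ be the last earlier time at which $v$ is empty, and $j'$ the last earlier time at which $v'$ is empty.

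**Fact 16.** *At time $j$ a chain ending at $z_\sigma$ is occupied. At time $j'$ a chain ending at $z_\tau$ is occupied.*

*Proof.* The agent about to enter $v$, or $v'$, is on the last inner node of the corresponding tail. (The final path is cut off while $v'$ is empty.) Take a simple occupied path from $B$ to this agent, allowing windows. It passes through $z_\sigma$, or $z_\tau$, and continues along the tail for at least $e-2$ edges.

If its earlier part left $L$, it would traverse one leg or tail to leave and another to return. Its length would be at least $H+2g+e-2=n+s+1$, which is impossible. ∎

Between times $j$ and $j'$, some agent is always outside $L$, so a chain is always occupied. By Lemmas 12 and 9, the chain ending at $z_\sigma$ spells $\sigma^\kappa$. Applying Lemma 12 at each step leads to a word ending in $\tau$ in at most $\kappa\ell$ moves. Lemma 9 completes the proof. ∎

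## 5 One-Window Topological Graphs

A configuration is *split* if it is disconnected without the window. It then has exactly two components: the *near side*, containing $B$, and the *far side*. Each contains one end of the window.

**Lemma 17.** *Let $c^0,\dots,c^\ell$ be an execution with $n$ agents that ends with all of them at $B$. Suppose $c^0$ is split, with window ends $u$ on the near side and $v$ on the far side. There is $j<\ell$ such that:*

1. *$c^0,\dots,c^j$ are split, with $v$ and the same agents on the far side;*
2. *every simple $B$–$u$ path $P$ in the near side of $c^j$ has a node $y$ with $|P|+d(y,v)\le n+2$.*

*Proof.* Take the largest $j$ satisfying item 1, and let $m$ be the number of far agents. Regard the base as an immobile member of the near group. The far agents are within distance $m-1$ of $v$ in $c^j$, hence within distance $m$ in $c^{j+1}$.

If the two groups are within distance $1$ of each other in $c^{j+1}$, some near member was within $m+2$ of $v$ in $c^j$. Otherwise the groups are the two sides of $c^{j+1}$. By maximality, $v$ is then on the near side, so some near member was within distance $1$ of $v$ in $c^j$.

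In both cases, the near side of $c^j$ has a node within $m+2$ of $v$. This side is connected and has at most $n-m$ non-base nodes. So that node is within $n-m-|P|$ of $P$, which gives item 2. ∎

### 5.1 Upper bounds

**Proposition 18.** *Given an instance $I$ of Coverage$_1$, one can in polynomial time either output a solution of $I+2$ or correctly report that $I$ is negative.*

*Proof.* We visit each node $t$ in a separate round trip. If $d(B,t)\le n$, use Lemma 4. Otherwise, search for a node $y$ and a naming $u,v$ of the window ends such that $a=d(B,y)+d(y,u)$ satisfies
$$a+d(y,v)\le n+2\qquad\text{and}\qquad a+1+d(v,t)\le n.\tag{2}$$

Suppose $I$ is positive. A configuration visiting $t$ is split, with $t$ on the far side. If it has $m$ far agents, then $d(v,t)\le m-1$. Lemma 17 gives $P$ and $y$ with $a\le|P|\le n-m$ and $|P|+d(y,v)\le n+2$. Thus the search succeeds.

Conversely, assume (2). Let $Z$ be the union of shortest paths from $B$ to $y$ and from $y$ to $u$. Then $v\notin Z$, since $d(B,t)>n$. Let $S$ consist of the nodes outside $Z$ on a shortest path from $v$ to $Z$.

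By Lemma 4 and the first inequality, we can place one agent on each node of $Z\setminus\{B\}$ and let the others hold $S$. By the second inequality, these others suffice to hold a shortest $v$–$t$ path. That path avoids $B$, since $d(v,t)<d(B,t)$. They pass to it by Lemma 4 with $K=\{v\}$. Reversing the execution completes the round trip. ∎

Trying $n=1,\dots,N$ therefore approximates the minimum fleet size within two agents.

**Proposition 19.** *Given an instance $I$ of Reachability$_1$ with $n$ agents and $1\le s\le n$, one can in time $\mathrm{poly}(N,n)\,N^{O(n/s)}$ either output a solution of $I+s$ or correctly report that $I$ is negative.*

*Proof.* If $s\le3$, search all configurations. If the target is not split, use Lemma 4. Otherwise, suppose it has $m$ far agents and $k=n-m$ near agents, with $u$ near and $v$ far. We plan backwards from the target, and initially keep the far agents still.

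The near and spare agents form a group of size $k+s$. Two applications of Lemma 4 give the following rule.

(∗) If $Z,Z'$ are connected sets containing $B$ and $u$, and $\|Z\cup Z'\|\le k+s$, the group can pass from holding $Z$ to holding $Z'$ while keeping $u$ connected to $B$.

*The algorithm.* Put $h=s-3$ and $J=\lceil(k+3)/h\rceil+4=O(n/s)$. Fix a shortest path between every two nodes in the component of $B$. A *frame* $F$ is a sequence of at most $2J$ such nodes, starting at $B$ and ending at $u$. Let $[F]$ be the union of the fixed paths between its consecutive entries. Two frames are *linked* if $\|[F]\cup[F']\|\le k+s$. A frame is *final* if $\|[F]\|+d(v,[F])\le n+s$.

A *sample* of a $B$–$u$ walk is a subsequence with at most $J$ entries, including both ends, whose consecutive entries are at most $h$ edges apart along the walk.

Choose a simple $B$–$u$ path $P_0$ in the near side of the target, and a sample $F_0$ of it. Search the $N^{O(n/s)}$ frames for a sequence of links from $F_0$ to a final frame. If there is none, report that $I$ is negative.

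*A successful search gives a solution.* The group passes to $P_0$, and then to $[F_0]$ by replacing one segment at a time. Each replacement involves at most $k+h$ non-base nodes, so (∗) applies. The group then follows the links to a final frame $F$.

A shortest path from $v$ to $[F]$ has $e=d(v,[F])$ nodes outside $[F]$. If $e>0$, the far agents pass to its first $\min(e,m)$ nodes, keeping $v$ occupied. Since $F$ is final, the other group can fill the rest while occupying $[F]$. The configuration is now connected without the window, and Lemma 4 brings all agents to $B$.

*The search succeeds when $I$ is positive.* Call two $B$–$u$ walks *close* if they are concatenations $UWU'$ and $UW'U'$ with
$$|U|+|W|+|W'|+|U'|\le k+3.$$

**Fact 20.** *Suppose $k$ agents occupy a simple $B$–$u$ path $P$ before a step, and a simple $B$–$u$ path $P'$ after it. Then $P$ and $P'$ are joined by a sequence of close walks.*

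*Proof.* Write $P=(y_0,\dots,y_a)$ and $P'=(y'_0,\dots,y'_b)$. Assign the base to $y_0$ and $y'_0$, and an occupying agent to every other node.

We maintain indices $(i,j)$, initially $(0,0)$, such that $y_i$ and $y'_j$ have the same member, and no member of $y'_0,\dots,y'_j$ is assigned to $y_{i+1},\dots,y_a$. The nodes $y'_j$ and $y_i$ are equal or adjacent. Thus
$$Q_{i,j}=(y'_0,\dots,y'_j,y_i,\dots,y_a)$$
is a walk, where we merge these two nodes if they are equal. In particular, $Q_{0,0}=P$.

Let $j'>j$ be the least index whose agent is assigned to some $y_{i'}$ with $i'>i$. The pair $(i',j')$ satisfies the invariant. The agents of $y'_1,\dots,y'_{j'-1}$ and of $y_{i+1},\dots,y_a$ are distinct, so $j'-1+a-i\le k$. The common prefix, common suffix and two middle parts of $Q_{i,j}$ and $Q_{i',j'}$ have total length at most $j'+a-i+2\le k+3$. These walks are therefore close.

When no such $j'$ exists, $b+a-i\le k$, and $Q_{i,j}$ is close to $P'$. ∎

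Two close walks have linked samples. Indeed, sample $U,W,W',U'$ separately, including their ends. The corresponding shortest paths have at most $k+3$ edges in total.

Any two samples of one walk of length at most $k+3$ are also joined by links. Insert the entries of the second one at a time, and then delete the entries used only by the first. All intermediate frames have at most $2J$ entries. At each change, the finer frame uses at most $k+3$ edges, and the coarser one adds at most $h$.

Apply Lemma 17 to a reversed solution of $I$, and Fact 20 to each of its first $j$ steps. This joins $F_0$ to every sample of a path $P$ that has a node $y$ with $|P|+d(y,v)\le n+2$. A sample containing $y$ is final. ∎

### 5.2 Lower bounds

**Proposition 21.** *For every $M$ and $s\ge0$, one can construct in time polynomial in $\kappa,\mu,s$ an instance of Reachability$_1$ that simulates $M$ with slack $s$. It has $(\kappa+1)(6s+10)+1$ agents and $O(\kappa\mu^4(s+1)^3)$ nodes. Its window is the only communication edge that is not a movement edge.*

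*Proof.* Append to the word system of Lemma 9 a position with one letter, compatible with everything. We omit this letter when writing words. Build $L$ with $D=2s+2$. Now $H=(\kappa+1)\Lambda$, and the top layer is a single node $u$.

Add a node $v$, a movement edge between $v$ and $z_\tau$, and the window $\{u,v\}$. The target has one agent on each non-base node of $P(\sigma^\kappa)$ and one on $v$. Thus $n=H+1$ and $n+s\le H+D$.

(⇒) Starting from the target, slide the chain to a word ending in $\tau$. The agent on $v$ stays in contact through $u$. The resulting configuration is connected without the window, so Lemma 4 brings all agents to $B$. Reverse this execution.

(⇐) The target is split. Apply Lemma 17 to a reversed solution with $n+s$ agents. The near sides of $c^0,\dots,c^j$ all contain chains. A chain $P$ in the last one satisfies $H\le|P|\le H+s$, and has a node $y$ with $|P|+d(y,v)\le H+s+3$. Since $z_\tau$ is the only neighbor of $v$, we get $d(y,z_\tau)\le s+2$.

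Walk from $z_\tau$ to $y$ by a shortest path, and then along $P$ to a node $z$ in layer $\kappa\Lambda$. At most $s$ edges of $P$ fail to go up. Hence this walk stays within $2s+2<\Lambda$ layers of $\kappa\Lambda$, and at most $2s+2=D$ of its edges lie within a layer. Therefore $x_\kappa(z)$ is within $D$ of $\tau$, and $P$ spells a word ending in $\tau$.

At most $j+1\le\ell$ applications of Lemma 12 join $\sigma^\kappa$ to this word, each using at most $\kappa$ moves. Apply Lemma 9. ∎

For Coverage, the window will have to receive two agents in separate deliveries. The first can arrive only from $z_\sigma$, and the second only from $z_\tau$.

**Proposition 22.** *For every $M$, one can construct in polynomial time an instance of Coverage$_1$ that simulates $M$ with slack $0$. It has $13\kappa+3$ agents and $O(\kappa\mu^4)$ nodes.*

*Proof.* Build $L$ from Lemma 9 with $D=3$, and put $n=H+3$. Add nodes $o,u$ and the set $Q=\{p,r,q,p',q',r',v,t\}$, with these edges:

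| Movement path | Additional communication edge of $G_0$ |
|---|---|
| $z-o-u$, for every top node $z$ | $\{z,u\}$ |
| $z_\sigma-p-r-q-v$ | $\{p,q\}$ |
| $z_\tau-p'-q'-r'-v$ | $\{q',v\}$ |
| $v-t$ | none |

Each additional edge forms a triangle with two movement edges, so $G_0$ is sight-moveable. The window is $\{u,v\}$. The distances from the base are:

| Nodes | top layer | $o,u,p,p'$ | $r,q,q'$ | $r',v$ | $t$ |
|---|---|---|---|---|---|
| Distance | $H$ | $H+1$ | $H+2$ | $H+3$ | $H+4$ |

Every node except $t$ is within distance $n$. So the instance is positive exactly when $t$ can be visited.

(⇒) By Lemma 4, occupy $P(\sigma^\kappa)$ and the nodes $u,p,q$. Move the agent on $q$ to $v$, where it uses the window. The agent on $p$ then follows $p,z_\sigma,o,u$. Slide the chain to a word ending in $\tau$. Throughout, $u$ is adjacent to its top node. Finally, one of the two agents on $u$ follows
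$$u,\ o,\ z_\tau,\ p',\ q',\ r',\ v,\ t.$$
It is in contact with $z_\tau$ up to $p'$, and with $v$ from $q'$ on.

(⇐) Any connected set containing $B$ and a new node contains a chain, and so has at least $H$ non-base nodes in $L$.

In a split configuration, $v$ cannot be on the near side, since reaching it takes all $n$ agents. The near side therefore contains $u$ and a chain, leaving one or two far agents. Define the *type* of a configuration as its number of far agents, or $0$ if it is not split.

A configuration visiting $t$ has both $v$ and $t$ on its far side, so it has type 2. In type 2, both far agents lie in $W=\{v,q,q',r',t\}$, which consists of $v$ and its neighbors.

**Fact 23.** *If $c\to c'$, where $c$ has type 0 and $c'$ is split, then $c$ occupies a chain spelling $\sigma^\kappa$, and $c'$ has type 1.*

*Proof.* Both $u$ and $v$ are occupied in $c'$. So in $c$, one agent is on $o$ or $u$, and another is on some $y\in\{q,r',v,t\}$. At least $H$ agents are in $L$, leaving at most two in $Q$.

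An occupied path from $B$ to $y$ enters $Q$ at $p$ or $p'$. With only two agents in $Q$, it must end with $z_\sigma,p,q$. Exactly $H$ agents are then in $L$, one on each layer $1,\dots,H$, and they form a chain ending at $z_\sigma$. By Lemmas 12 and 9, this chain spells $\sigma^\kappa$.

Only the agent on $q$ can move into $W$ in one step. Hence $c'$ has type 1. ∎

**Fact 24.** *If $c\to c'$, where $c$ has type 1 and $c'$ has type 2, then $c$ occupies a chain ending at $z_\tau$.*

*Proof.* Some near agent of $c$ moves into $W$. It starts outside $W$, because $v$ is on the far side. Hence it starts on $r$ or $p'$.

Of the $H+2$ near agents, at least $H$ are in $L$ and one is on $u$. This agent is thus the only near agent in $Q$. It cannot be on $r$, whose neighbors both lie in $Q$. So it is on $p'$, and $z_\tau$ is occupied. Exactly $H$ agents are in $L$, so their chain ends at $z_\tau$. ∎

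In a solution of length $\ell$, let $c^k$ be the first configuration of type 2. Let $c^j$ be the last earlier configuration of type 0. By Fact 23, $k\ge j+2$, and $c^j$ occupies a chain spelling $\sigma^\kappa$. The configurations $c^{j+1},\dots,c^{k-1}$ have type 1, so they all occupy chains. By Fact 24, the last one occupies a chain ending at $z_\tau$. Lemmas 12 and 9 show that $M$ accepts within $\kappa\ell$ steps. ∎

We can now state the main result.

**Theorem 25.** *There is a constant $b$ such that each of Reachability$_1$ and Coverage$_1$ has the following properties.*

1. *It is PSPACE-complete, even on graphs of bandwidth at most $b$.*
2. *It has an infinite family of positive instances, of bandwidth at most $b$, whose shortest solutions have length $2^{\Omega(N)}$.*
3. *Without the bandwidth restriction, it is W[1]-hard in the number $n$ of agents. Under ETH, it has no $f(n)N^{o(n)}$-time algorithm for any computable $f$.*

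*Proof.* Membership in PSPACE is part of Theorem 8. Use Proposition 21 with $s=0$, and Proposition 22. For a fixed transition table, the layers have bounded size. Place the added nodes in the top layer. Every edge then spans a bounded number of layers, so the bandwidth is bounded and $N=\Theta(\kappa)$.

For item 1, take a fixed polynomial-space machine for a PSPACE-complete language. For item 2, take a binary counter with $\kappa-2$ digits. Every solution then has length at least $2^{\kappa-2}/\kappa$.

For item 3, take an instance of $k$-Clique. A machine with $k+2$ cells, using the vertices as tape symbols, enumerates all $k$-tuples and tests each pair of entries for adjacency. Its states store a constant number of vertices and positions, so $\mu$ is polynomial in the input size. The resulting instances have polynomial size and $O(k)$ agents. ∎

For $s\ge1$, Proposition 21 meets the size bounds of Lemma 14. This gives our last result.

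**Theorem 26.** *Reachability$_1$ resists spare agents. In particular, in the range of Definition 7(b), the exponent $O(n/s)$ of Proposition 19 is optimal up to a constant factor, already because of the length of the output.*

## 6 Related Work

| Windows | Reachability | Coverage | Coverage with spare agents |
|---|---|---|---|
| 0 | in P (known) | in P (known) | none needed |
| 1 | PSPACE-complete | PSPACE-complete | polynomial time with 2 |
| 2 | PSPACE-complete | PSPACE-complete | PSPACE-hard with $n^{1-\delta}$ |

*Figure 1: Complexity by number of windows.*

Hollinger and Singh [2012] introduced connected multi-agent path planning, and Tateo et al. [2018] proved its feasibility problem PSPACE-complete. Charrier et al. [2020] extended the hardness of coverage to undirected graphs. Calviac et al. [2023] proved PSPACE-hardness of connected path finding on subgraphs of 3D grids with range-based communication. Scherer and Rinner [2019] proved that minimizing the number of robots needed to reach a node from the base is NP-hard. To our knowledge, no earlier hardness result bounds the number of edges that violate sight-moveability.

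Fioravantes et al. [2026] prove W[1]-hardness in the number of agents for a connected problem with collision constraints and a bound on the makespan. Our problems have neither restriction.

The closest techniques come from rerouting shortest paths one vertex at a time. Kamiński et al. [2011] gave exponentially long rerouting sequences, and Bonsma [2013] proved PSPACE-completeness. Wrochna [2018] obtained bounded bandwidth by passing from machines to words and then to layered graphs. Section 3 follows that outline. The observation that reversing deterministic transitions does not affect acceptance is classical; see Lewis and Papadimitriou [1982].

Gajjar et al. [2021] prove hardness when a fixed number of consecutive vertices may change together, but their paths remain shortest. Lemma 12 allows all agents to move at once, and allows chains to turn sideways and backwards. The frames of Proposition 19 are a discrete form of the classical approximation of curves by broken geodesics.

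## 7 Conclusion

Unless P = PSPACE, the exact algorithms for sight-moveable graphs cannot be extended to all graphs with even one exceptional communication edge. Spare agents separate the two tasks. With one window, two of them make coverage tractable, while reachability stays hard with $n^{1-\delta}$.

Our graphs are abstract, and we do not prove hardness for one window in a planar or geometric environment. We also leave open whether one spare agent suffices in Proposition 18, and whether Proposition 19 extends to every fixed number of windows.
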